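# The Benefit of a Second Parent in Noisy Evolutionary Search

Claude

*Autonomous unpublished manuscript*

## Abstract

To decide whether recombination helps under noise, one has to compare two algorithms that differ in nothing else. We make this comparison for the $(\mu+1)$ EA with mutation rate $1/n$ on OneMax with additive Gaussian noise $\mathcal N(0,\sigma^2)$.

Without crossover, the optimization time for the best population size is $\exp(\Theta(\min\{\sigma^{2/3},n\}))$, up to polynomial factors. It is polynomial exactly when $\sigma^2=O(\log^3 n)$. Beyond this threshold, no population size lets the algorithm exceed $(1/2+o(1))n$ ones in polynomial time.

With two-parent uniform crossover added, the algorithm reaches $(1-o(1))n$ ones in polynomial time whenever $n\ln^6 n\le\sigma^2=o(n^2\log n)$. The bitwise majority of its population is the optimum, and this remains true for every larger polynomial variance. Noise alone thus opens a gap, exponential in a power of $n$, between sexual and asexual search.

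## 1 Introduction

Evolutionary algorithms (EAs) are often applied to objective functions that can only be measured with error. Recombination is widely thought to be one reason why they cope. We prove a strong form of this statement for a textbook algorithm.

**Evolutionary and genetic algorithms.** Superpolynomial speed-ups from crossover have typically been shown on functions that contain an obstacle to mutation [2]. OneMax contains none, and the $(\mu+1)$ EA solves it in $O(\mu n+n\log n)$ expected iterations [3]. Any superpolynomial advantage of crossover on noisy OneMax is therefore caused by the noise.

**Noisy search.** Populations make EAs more tolerant of noise [4, 5]. Friedrich, Kötzing, Krejca and Sutton [1] asked whether sex does so too. They proved that the $(\mu+1)$ EA with polynomial $\mu$ needs superpolynomial time for $\sigma^2\ge n^3$. In contrast, the compact genetic algorithm (cGA) *scales gracefully*: it needs time polynomial in $n$ and $\sigma^2$. Faster algorithms based on paired crossover [6] and on voting [7] followed.

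These comparisons do not isolate recombination, because the successful algorithms also drop mutation and change the selection. The difference matters. Dang and Lehre [8] showed that a mutation-only EA handles Gaussian noise in polynomial time once its mutation rate is lowered to order $1/(\sigma n)$. To our knowledge, two questions have remained open. How much Gaussian noise can the $(\mu+1)$ EA tolerate? And does adding crossover to it help?

**Our results on the benefit of crossover.** We answer both questions.

- For every $\mu$, the first $e^\Lambda$ search points of the $(\mu+1)$ EA have at most $n/2+O(\sqrt\Lambda\,(n\sigma^{-1/3}+\sqrt n))$ ones (Theorem 4). This holds for every symmetric way of choosing, from the current noisy values, which individual to delete.
- With a population of size $\exp(O(\sigma^{2/3}+\log n))$, the $(\mu+1)$ EA finds the optimum in time polynomial in that size (Theorem 5). The threshold for polynomial time is therefore $\sigma^2=\Theta(\log^3n)$ (Corollary 6).
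- With uniform crossover, a polynomial population and $n\ln^6 n\le\sigma^2=o(n^2\log n)$, the algorithm settles at distance $(1+o(1))\sigma/\sqrt{2\ln\mu}$ from the optimum (Theorem 9).

For example, let $\sigma=n$. Without crossover, seeing a string with $0.51n$ ones takes $\exp(\Omega(n^{2/3}))$ evaluations for every population size. With crossover, the whole population has $n-O(n/\sqrt{\log n})$ ones after polynomially many evaluations.

If the deletion rule may be chosen freely, the separation extends to all $\sigma^2$ between $\omega(\log^3n)$ and $o(n^2\log n)$ (Corollary 10). As in [1], the mutation rate is $1/n$ throughout.

**Biological motivation.** Noise weakens selection, so that one bit confers an advantage of about $s=\sqrt{2\ln\mu}/\sigma$. In Haigh's model [10], the fittest class of an asexual population then makes up a fraction of about $e^{-1/s}$. If this is less than one individual, the class is lost again and again, which is Muller's ratchet [9]. This heuristic suggests the condition $\ln\mu\gtrsim\sigma^{2/3}$ that we prove. Cube-root laws for asexual adaptation were predicted by Tsimring, Levine and Kessler [11]. Rigorous speed bounds are known for Moran models with fixed selection strength [12, 13].

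On the sexual side, linkage equilibrium is built into the cGA. It is usually justified by Nagylaki's weak-selection theorem [14, 15], which treats infinite populations and a fixed number of loci. Courau, Lambert and Schertzer [16] treat many loci in a diffusion model with strong recombination. We derive the approximation we need directly for the finite algorithm.

## 2 Preliminaries

Let $f(x)=\|x\|_1$ for $x\in\{0,1\}^n$. Each evaluation of $x$ returns $f(x)$ plus an independent $\mathcal N(0,\sigma^2)$ variable, where $\sigma>0$. *Fitness* always means the true value $f$. We write $L=\ln\mu$ and $s=\sqrt{2L}/\sigma$, and "w.h.p." means with probability $1-o(1)$.

In every iteration our algorithms delete one member of a *pool* of $\mu+1$ individuals, all freshly evaluated.

**Definition 1.** A deletion rule is *anonymous* if it chooses, possibly at random, on the basis of the $\mu+1$ current noisy values, and permuting these values permutes the deletion probabilities accordingly. The *standard rule* deletes the individual with the smallest noisy value. For a given pool, $d(x)$ is the probability, over the noise and the rule, that the member $x$ is deleted.

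Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the following classical facts.

**Proposition 2.** *Let $\xi$ be a standard Gaussian vector.*

*(a) (Neyman–Pearson.) For every measurable $\chi$ with values in $[0,1]$ and every vector $v$,*
$$\mathrm E\,\chi(\xi+v)\ge\Phi\big(\Phi^{-1}(\mathrm E\,\chi(\xi))-\|v\|_2\big).$$

*(b) (Gaussian isoperimetry [17].) If $A'$ contains the Euclidean $t$-neighborhood of a closed set $A$, then $\Pr(\xi\in A')\ge\Phi(\Phi^{-1}(\Pr(\xi\in A))+t)$.*

*(c) The function $H=\varphi/\Phi=(\ln\Phi)'$ satisfies $0\le H(u)-\max\{-u,0\}\le1$ and $H'(u)=-H(u)(u+H(u))$. Moreover, $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$, and $\Phi(-t)=e^{-(1+o(1))t^2/2}$ as $t\to\infty$.*

**Lemma 3.** *Let $x,x'$ be members of a pool with $f(x')-f(x)=\ell\ge0$.*

*(a) Under any anonymous rule, $|\Phi^{-1}(d(x))-\Phi^{-1}(d(x'))|\le\sqrt2\,\ell/\sigma$.*

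*(b) Under the standard rule, $\Phi^{-1}(d(x))-\Phi^{-1}(d(x'))\ge \ell/(\sqrt2\,\sigma)$.*

*(c) Suppose all fitness values of the pool lie in an interval $I$ of length $\sigma$. Under the standard rule, $d(x)=q(f(x))$ for a positive function $q$ on $I$ with $(\ln q)'=-(1+o(1))s$, uniformly as $\mu\to\infty$.*

*Proof.* (a) Exchanging the fitness values of $x$ and $x'$ exchanges their deletion probabilities. It moves the mean of the evaluation vector by $\sqrt2\,\ell$, so Proposition 2(a) applies.

(b) Lower the fitness of $x'$ by $\ell$. Differences of two coordinates are $\sqrt2$-Lipschitz. Hence the set of standardized noise vectors for which $x'$ is deleted now contains the $\ell/(\sqrt2\sigma)$-neighborhood of the former set. In the modified pool, $x'$ is deleted with the same probability as $x$, and this probability is at most $d(x)$. Apply Proposition 2(b).

(c) Put $a(x)=(\max I-f(x))/\sigma\in[0,1]$ and $Q(z)=\prod_{x'}\Phi(z-a(x'))$, with the product over the pool. Then $d(x)=\tilde q(a(x))$, where
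$$\tilde q(a)=\int H(z-a)Q(z)\,dz,\qquad \tilde q'(a)=\int\big(z-a+H(z-a)\big)H(z-a)Q(z)\,dz .$$
Let $z_0=\sqrt{2L}$ and fix $\delta\in(0,1)$. For $z\ge z_0+1$ we have $Q(z)\ge1/2$, so $\tilde q(a)\ge\Phi(-z_0-1)/2=\mu^{-1-o(1)}$.

The region $z>(1+\delta)z_0$ contributes at most $\mu^{-(1+\delta)^2+o(1)}$ to either integral. For $z<(1-\delta)z_0$ we have $Q(z)\le\Phi(z)\exp(-\mu^{\delta/2})$, so this region is negligible as well. In between, $z-a+H(z-a)$ lies within $(1\pm2\delta)z_0$. Since $\delta$ was arbitrary, $\tilde q'/\tilde q=(1+o(1))z_0$. ∎

### 2.1 Algorithms

Both algorithms start with a population $P_0$ of $\mu$ independent uniformly random strings. Iteration $t$ proceeds as follows.

1. The **$(\mu+1)$ EA** copies a uniformly random member of $P_t$. The **$(\mu+1)$ GA** instead draws two members independently and uniformly, and takes each bit from either of them with probability $1/2$, independently.
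2. Each bit of the result is flipped independently with probability $1/n$. This gives the offspring $y$.
3. The pool $P_t\cup\{y\}$ is evaluated afresh, and one member $z$ is deleted. The others form $P_{t+1}$.

The standard rule is used unless we say otherwise. With it, the EA is the algorithm of [1]. The *search points* of a run are the initial strings followed by the offspring. A *generation* consists of $\mu$ iterations.

## 3 Results

### 3.1 Mutation-based Approach

We begin with the lower bound. Family trees [3] and exponential potentials [18] are established tools for such bounds. However, a population can span many fitness levels, and selection between distant levels is strong.

We therefore follow short-lived families, whose members have nearly equal fitness. We divide the potential of a family by a power of its size. This cancels the competition with the rest of the population, however strong it is.

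**Theorem 4.** *Let $\mu\ge1$ and $\Lambda\ge1$, and run the $(\mu+1)$ EA with any anonymous rule. With probability $1-O(e^{-\Lambda})$, each of the first $e^\Lambda$ search points has fitness at most*
$$\frac n2+72\sqrt\Lambda\,\big(n\sigma^{-1/3}+\sqrt n\big).$$

*Proof.* Set
$$\beta=24\sqrt\Lambda\,(\sigma^{-1/3}+n^{-1/2}),\qquad a=\frac n2+2\beta n,\qquad W=\frac{222\Lambda}{\beta},\qquad \rho=1-\frac{\beta^2}4 .$$
We may assume $\beta\le1/6$, as the claim is trivial otherwise. The choice of $\beta$ gives $W\le\beta n$ and $15W\sqrt\Lambda/\sigma\le\beta^2/4$. We show that no fitness exceeds $a+W$.

By Hoeffding's inequality, the initial strings among the first $e^\Lambda$ search points all have fitness below $a$, except with probability $e^{-\Lambda}$. So we may assume $\mu\le e^\Lambda$.

Call a mutation *exceptional* if it flips at least $2\Lambda$ bits. Call the deletion of $x$ exceptional if $d(x)<e^{-4\Lambda}$. The probability of an exceptional event within $e^\Lambda$ iterations is at most $6e^{-\Lambda}+2e^{-2\Lambda}$.

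*Families.* Initially, all individuals are unaffiliated. An offspring of an unaffiliated parent founds a family if its fitness is at least $a$, and is unaffiliated otherwise. Offspring of family members join the family. After $m=\lceil24\Lambda\mu/\beta^2\rceil$ further iterations the family is dissolved, and its members become unaffiliated.

A family is *well-behaved* if all its members have fitness in $[a-W,a+W]$, and those alive at dissolution have fitness below $a$. As long as all families are well-behaved and nothing exceptional occurs, every founder has fitness in $[a,a+2\Lambda]$.

Fix a family with such a founder. If it has $k$ living members, let
$$Z_\pm=k^{-\rho}\sum_{x\text{ in the family}}e^{\pm\beta(f(x)-a)} .$$
Set $Z_\pm=0$ after extinction or after an exceptional deletion. Treat births and deletions as separate steps, and stop as soon as a member lies outside $[a-W,a+W]$.

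*Deletions do not increase $Z_\pm$ in expectation.* This is clear if $k=1$, or if all members have $d(x)<e^{-4\Lambda}$. Otherwise, the largest value of $\Phi^{-1}(d(x))$ in the family is at least $-\sqrt{8\Lambda}$. By Lemma 3(a), the other values are smaller by at most $3W/\sigma\le1$. Since $H\le5\sqrt\Lambda$ in this range, the ratio of any two deletion probabilities in the family is at least $1-15W\sqrt\Lambda/\sigma\ge\rho$.

Given that a member is deleted, any particular member therefore survives with probability at most
$$\Big(1+\frac{\rho}{k-1}\Big)^{-1}\le\Big(1+\frac1{k-1}\Big)^{-\rho}=\frac{k^{-\rho}}{(k-1)^{-\rho}} .$$
This offsets the change of the prefactor in $Z_\pm$.

*Births.* A parent $x$ in the family has fitness $n/2+hn$ with $\beta\le h\le3\beta$. Hence
$$\mathrm E\,e^{\pm\beta(f(y)-f(x))}\le\exp(\cosh\beta-1\mp2h\sinh\beta)\le M_\pm,$$
where $M_+=1-\beta^2$ and $M_-=1+8\beta^2$. Given that the parent is in the family, the expectation of $Z_\pm$ is multiplied by at most
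$$\frac{1+M_\pm/k}{(1+1/k)^{\rho}}\le\Big(1+\frac{M_\pm-1}{k+1}\Big)\Big(1+\frac{\beta^2}{4k}\Big).$$
This is at most $1-\beta^2/(4k)$ for $Z_+$ and at most $1+9\beta^2/k$ for $Z_-$. The parent is in the family with probability $k/\mu$. So after $t$ births in the whole population,
$$Z_+\,(1-\beta^2/(4\mu))^{-t}\qquad\text{and}\qquad Z_-\,(1+9\beta^2/\mu)^{-t}$$
are nonnegative supermartingales, starting at values at most $e^\Lambda$ and $1$.

By the maximal inequality, they stay below $e^{3\Lambda}$ and $e^{2\Lambda}$, except with probability $2e^{-2\Lambda}$. Every member satisfies $e^{\pm\beta(f(x)-a)}\le2e^\Lambda Z_\pm$. For $t\le m$ this gives
$$-221\Lambda\le\beta(f(x)-a)\le5\Lambda,$$
so the process is never stopped. At $t=m$ it gives $e^{\beta(f(x)-a)}\le2e^{-2\Lambda}<1$. Thus the family is well-behaved. A union bound over at most $e^\Lambda$ families completes the proof. ∎

Next we show that the exponent $2/3$ cannot be improved, even when the target is the exact optimum.

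**Theorem 5.** *There is a constant $C$ such that, if $\ln\mu\ge C(\sigma^{2/3}+\ln n)$, the $(\mu+1)$ EA generates $1^n$ within $O(\mu n\ln^2\mu)$ iterations with probability $1-O(1/n)$.*

*Proof.* Let $c_1\ge21$ be an absolute constant, fixed below. Put $B=\lfloor L/(5c_1)\rfloor$ and $\eta=e^{-c_1B}$, so that $\mu\ge\eta^{-5}$. For large $C$ we have $B\ge2\ln(9n)$ and $\sigma\le B\sqrt L/23$.

*The potential.* Fix a level $k\in\{0,\dots,n\}$. The *deficit* of $x$ is $j(x)=\max\{n-f(x)-k,0\}$. Let $\pi_j$ be the proportion of the population with deficit $j$, write $\bar\jmath=\min\{j,B\}$, and define
$$u_j=\prod_{i=1}^j\frac{k+i}{9n},\qquad w_j=\frac{\bar\jmath\,!}{B^{\bar\jmath}},\qquad\alpha_j=\frac{16\bar\jmath}B,$$
$$N=\sum_j\pi_ju_j,\qquad\nu=\frac\eta N,\qquad\psi_j=w_j\nu^{1+\alpha_j},\qquad\Psi=\sum_j\pi_j\psi_j .$$
Here $N$ is a smoothed proportion of individuals with at most $k$ zeros. The exponents $1+\alpha_j$ are chosen so that the unknown deletion rate of these individuals cancels.

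Since $e^{-B}\le w_j\le1$, the inequality $\Psi<e^{-B}$ implies $\nu<1$ and $\Psi\le\nu$. We claim that
$$e^{-19B}<\Psi<e^{-B}\quad\Longrightarrow\quad\mathrm E[\Psi_{t+1}\mid P_t]\le\Big(1-\frac1{2B\mu}\Big)\Psi_t. \tag{1}$$
In this region $e^{-19B}<\nu<1$, and so $\eta<N\le1/4$. Let $M=\sum_j\pi_j(1+\alpha_j)\psi_j\le17$. Taylor expansion in the proportions gives
$$\Psi_{t+1}-\Psi_t=\frac{G(y)-G(z)}\mu+O(\eta^{-2}\mu^{-2}),\qquad G(x)=\psi_{j(x)}-\frac MNu_{j(x)}. \tag{2}$$

*Deletion.* At least $\mu/2$ pool members have positive deficit, so their average value of $\mu d$ is at most $2$. By Lemma 3(b), $d$ is nondecreasing in the deficit.

Thus a member $x'$ with deficit $0$ has $d(x')\le2/\mu$, and $\Phi^{-1}(d(x'))\le-1.3\sqrt L$. For $x$ with deficit $j\ge1$, the value $\Phi^{-1}(d(x))$ is larger by at least $j/(\sqrt2\sigma)\ge\alpha_j/\sqrt L$. Since $H\ge\sqrt L$ on $(-\infty,-\sqrt L]$, we obtain $d(x)\ge(1+\alpha_j)d(x')$.

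Let $r\le2$ be the minimum of $\mu d(x)/(1+\alpha_{j(x)})$ over the pool members with positive deficit. Members with deficit $0$ then have $\mu d\le r$. Using $\pi_0\nu\le\eta$ for the first bound below, and Chebyshev's sum inequality on the members with positive deficit for the second,
$$\mathrm E[\psi_{j(z)}\mid y]\ge rM-2\eta,\qquad\mathrm E[u_{j(z)}\mid y]\le r\pi_0+2(N-\pi_0)+2/\mu .$$

*Birth.* No bit flips with probability $p_0=(1-1/n)^n\ge1/4$. A parent with deficit $j\ge1$ reduces its deficit by one with probability at least $(k+j)/(en)$, which multiplies $u$ by $9n/(k+j)$. Hence
$$\mathrm E\,u_{j(y)}\ge p_0\pi_0+3(N-\pi_0)\ge p_0N+2(N-\pi_0).$$
Together with the deletion bounds and $\pi_0\le N$, this yields
$$\mathrm E[G(y)-G(z)]\le\mathrm E\,\psi_{j(y)}-p_0M+2\eta+O(1/(\eta\mu)). \tag{3}$$

It remains to bound $\mathrm E\,\psi_{j(y)}$. With $K=e^{304}$, the ratio $\psi_{j+1}/\psi_j$ lies in $[\frac{j+1}{KB},\frac{j+1}B]$ for $j<B$ and equals $1$ for $j\ge B$. Consider a parent with deficit $j\ge1$, and put $b=(k+j)/n$.

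- If it flips some ones and no zero, $\psi$ is multiplied by at most $2\bar\jmath/B$.
- It flips exactly $i\ge1$ zeros with probability at most $b^i/i!$. Then $\psi$ is multiplied by at most $(eKB/\bar\jmath)^i$, because $\bar\jmath\,!/(\bar\jmath-i)!\ge(\bar\jmath/e)^i$ for $i\le\bar\jmath$.

Call $j$ *special* if $j=0$, or if $j<2B$ and $b>(j/B)^2/(8eK)$. For non-special $j<2B$, the second case contributes at most $e^{\bar\jmath/(2B)}-1\le\bar\jmath/B$ to the expected factor. For $j\ge2B$, the value of $\psi$ is unchanged unless $i>B$, so the whole expected factor is at most $1+\sum_{i>B}(eK)^i/i!\le2$. For every non-special $j$, the expected value of $\psi$ at the offspring is therefore at most
$$(p_0+3\bar\jmath/B)\psi_j\le p_0(1+\alpha_j)\psi_j-\psi_j/B .$$

For special $j\ge1$ we have
$$u_j\ge\Big(\frac b{9e}\Big)^j\ge\Big(\frac{(j/B)^2}{72e^2K}\Big)^j\ge e^{-c_0B}$$
for an absolute constant $c_0$. Special parents thus form a proportion of at most $Ne^{c_0B}$, and all values of $\psi$ are at most $\nu$. It follows that
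$$\mathrm E\,\psi_{j(y)}-p_0M\le-\Psi/B+2\eta e^{c_0B}.$$
With $c_1=c_0+21$, this bound, (2) and (3) prove (1).

*Climbing.* Start with $k=n$, where $\Psi=\eta$. Whenever $\Psi\le e^{-19B}$ and $k>0$, decrease $k$ by one. This multiplies $\nu$ by at most $9n$ and decreases no deficit. So afterwards $\Psi\le(9n)^{17}e^{-19B}\le e^{-2B}$.

By (1), the maximal inequality and Markov's inequality, $\Psi$ is back at or below $e^{-19B}$ within $36B^2\mu$ iterations, except with probability $2e^{-B}\le n^{-2}$. After $n$ such phases, $k=0$ and $N>\eta$.

Now suppose the optimum is absent, so that $\pi_0=0$. Then $\mathrm E\,u_{j(y)}\ge3N$, and $\mathrm E\,u_{j(z)}\le N+1/\mu$ by Chebyshev's sum inequality. While $N\ge\eta^2$, the expectation of $1/N$ therefore shrinks by a factor of at least $1-1/\mu$ per iteration. The probability that $1/N$ reaches $\eta^{-2}$ is at most $\eta$. Since $1/N\ge1$, the optimum appears within $2\mu\ln(1/\eta)$ further iterations, except with probability $2\eta$. ∎

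**Corollary 6.** *For suitable $\mu$, the $(\mu+1)$ EA finds the optimum w.h.p. within $\mathrm{poly}(n)\cdot\exp(O(\min\{\sigma^{2/3},n\}))$ evaluations.*

*Conversely, let $\sigma\to\infty$ and fix $\varepsilon>0$. For every $\mu$ and every anonymous rule, it w.h.p. needs $\exp(\Omega(\min\{\sigma^{2/3},n\}))$ evaluations to reach fitness $(1/2+\varepsilon)n$.*

*In particular, polynomial time is possible if and only if $\sigma^2=O(\log^3n)$.*

*Proof.* For the upper bound, use Theorem 5 if $\sigma^{2/3}\le n$. Otherwise take $\mu=n2^n$, so that $P_0$ contains the optimum w.h.p. For the lower bound, use Theorem 4 with $\Lambda=(\varepsilon/150)^2\min\{\sigma^{2/3},n\}$. ∎

### 3.2 The $(\mu+1)$ GA

Throughout this subsection we assume
$$\sigma^2\ge n\ln^6n,\qquad n^2(n+\sigma)^2\le\mu\le\mathrm{poly}(n), \tag{4}$$
and we fix an arbitrary polynomial number $T$ of iterations. Thus $L=\Theta(\log n)$. We write $\pi_t(g)$ for the average of a function $g$ over $P_t$.

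The first lemma shows that crossover keeps the fitness values close together. Let $R=\sqrt n\,L^{5/4}$. By (4), $sR=O(L^{-5/4})$.

**Lemma 7.** *W.h.p., in each of the first $T$ iterations, the fitness values in the pool differ by at most $R$.*

*Proof.* Let $\lambda=L^{-1/8}/\sqrt n$, and put $a_\pm=\pi_t(e^{\pm\lambda f})$ and $b_\pm=\pi_t(e^{\pm\lambda f/2})^2$. Consider
$$U_t=\sum_{x,x'\in P_t}e^{\lambda(f(x)-f(x'))}=\mu^2a_+a_- .$$
Crossover produces the mean fitness of the parents plus at most $n$ independent terms $\pm1/2$. Including mutation, we get $\mathrm E\,e^{\pm\lambda f(y)}\le\theta b_\pm$, where $\theta=\exp(\lambda^2n/8+e^\lambda-1)=1+o(1)$.

Let $Y$ be the fitness difference of two independent random members. Since $Y$ is symmetric,
$$b_+b_-=\big(\mathrm E\cosh(\lambda Y/2)\big)^2\le\mathrm E\cosh^2(\lambda Y/2)=\tfrac12(1+a_+a_-).$$
As $b_\pm\le a_\pm$, we obtain
$$a_+b_-+a_-b_+\le a_+a_-+b_+b_-\le\tfrac12(1+3a_+a_-).$$
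So adding the offspring increases the sum over pairs by at most $\frac\theta2(3U_t/\mu+\mu)+1$ in expectation.

If the pool has range at most $R$, Lemma 3(c) shows that each member is deleted with probability $(1+o(1))/\mu$. The deletion then removes at least $(2-o(1))(U_t-\mu)/\mu$ in expectation.

Set $U$ to zero after the first pool of larger range. Then $\mathrm E\,U_{t+1}\le(1-\frac1{3\mu})\mathrm E\,U_t+\mu$. Since $\mathrm E\,U_0\le2\mu^2$, we have $\mathrm E\,U_t\le3\mu^2$ for all $t$, and the corresponding sum over the pool has expectation at most $4\mu^2$. By Markov's inequality, the first violation occurs in iteration $t$ with probability at most $4\mu^2e^{-\lambda R}=n^{-\omega(1)}$. ∎

Fix a position $i$, and let $p_t=\pi_t(x_i)$ be its frequency of ones. If the positions were independent, $p_t$ would change per generation by about
$$F(p)=sp(1-p)-\frac{2p-1}n .$$
The next lemma shows that the dependencies add only a lower-order error. It uses the observation, known from the analysis of crossover without selection [19], that $O(\log n)$ crossovers separate a position from all others. Put
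$$\Gamma(p)=sp(1-p)+\frac{|2p-1|}n,\qquad m=\lceil4L\mu\rceil,\qquad J=\lceil L\rceil m,\qquad\eta=L^2\sqrt{n/\mu}.$$
Let $\Gamma_t^*$ be the maximum of $\Gamma(p_v)$ over $\max\{0,t-J\}\le v\le t$.

**Lemma 8.** *W.h.p., uniformly over all positions and all $u\le t\le\min\{u+\mu,T\}$,*
$$p_t-p_u=\frac1\mu\sum_{v=u}^{t-1}\big(F(p_v)+o(\Gamma^*_v)\big)+O(\eta).$$

*Proof.* *Deletion rates.* On the event of Lemma 7, Lemma 3(c) applies to every pool. Given the offspring, the law of $z$ is within total variation distance $2/\mu$ of the measure $r\pi_t$, where $r(x)=q(f(x))/\pi_t(q\circ f)$.

Let $r^\circ(x)$ be the value of $r$ after bit $i$ is set to $0$. For this purpose, keep $q$ on the range of the pool enlarged by one, and extend it by constants outside. With $\varepsilon=2s(R+1)=o(1/L)$, we have
$$|r^\circ-1|\le\varepsilon,\qquad r^\circ(x)-r(x)=(1+o(1))\,s\,x_i\quad\text{for }x\in P_t. \tag{5}$$

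*Test functions.* Let $\mathcal T_k$ be the set of indicator functions of intersections of at most $k$ sets of the form $\{\sum_{j\ne i}a_jx_j\ge b\}$, with $a_j\in\{-1,0,1\}$ and $b\in\mathbb Z$. This set has $e^{O(nk)}$ elements. It is closed under negating variables and under replacing variables by constants.

For a linear functional $X$, let $\|X\|_k=\max_{g\in\mathcal T_k}|X(g)|$. The function $r^\circ-1$ is monotone in $\sum_{j\neq i}x_j$. It is therefore a linear combination of members of $\mathcal T_1$ with total absolute weight at most $3\varepsilon$.

We measure dependence by the covariance
$$D_t(g)=\pi_t(\phi),\qquad\phi(x)=(x_i-p_t)(g(x)-\pi_t(g)),$$
for functions $g$ that do not depend on $x_i$. For $g\in\mathcal T_k$,
$$D_{t+1}(g)=D_t(g)+\frac{\phi(y)-\phi(z)}\mu+O(\mu^{-2}).$$

*One iteration.* By symmetry, assume that the offspring inherits bit $i$ from its first parent. The second parent, the crossover mask and the mutation define a random map on the other positions of the first parent. This map overwrites each position by a constant with probability $1/2$, and negates some positions. Let $C_tg$ be the average of $g$ composed with this map. Then
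$$\mathrm E\,\phi(y)=\Big(1-\frac2n\Big)D_t(C_tg)+\frac{1-2p_t}n\big(\mathrm E\,g(y)-\pi_t(g)\big).$$
Also $\pi_t(r\phi)=D_t(g)+\pi_t((r-1)\phi)$. Hence
$$D_{t+1}(g)=D_t(A_tg)+\frac{S_t(g)}\mu+\mathcal E_t(g), \tag{6}$$
where $\mathcal E_t$ is a linear error term and
$$A_tg=\Big(1-\frac1\mu\Big)g+\frac{1-2/n}\mu C_tg,\qquad S_t(g)=\frac{1-2p_t}n\big(\mathrm E\,g(y)-\pi_t(g)\big)-\pi_t((r-1)\phi).$$
Split $r-1=(r^\circ-1)-(r^\circ-r)$. The first part contributes $D_t\big((r^\circ-1)(g-\pi_t(g))\big)$ to $\pi_t((r-1)\phi)$. By (5), the second contributes at most $2sp_t(1-p_t)$ in absolute value. Therefore
$$\|S_t\|_k\le2\Gamma(p_t)+6\varepsilon\|D_t\|_{k+1}. \tag{7}$$

*Sampling errors.* For fixed $g$, the error $\mathcal E_t(g)$ consists of two martingale differences, each bounded by $2/\mu$, and a term $O(\mu^{-2})$. By Azuma's inequality, the martingale part of its sum over a given window of at most $m$ iterations exceeds $\eta/2$ in modulus with probability $e^{-\Omega(nL^3)}$.

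Take a union bound over all positions, all windows and all $g\in\mathcal T_{\lceil L\rceil+1}$. W.h.p., all these sums of errors are at most $\eta$ in modulus. In the same way, the sampling errors of $p_t$ sum to at most $\eta$ on every such window. Hoeffding's inequality gives $|p_0-1/2|\le\eta$ and $\|D_0\|_{\lceil L\rceil+1}\le\eta$. The rest of the proof is deterministic.

*Unrolling the recursion.* Fix $t$ and $k\le\lceil L\rceil$. Let $u=\max\{0,t-m\}$ and $\bar{\mathcal E}_v=\mathcal E_u+\dots+\mathcal E_{v-1}$. By (6), the functional $X_v=D_v-\bar{\mathcal E}_v$ satisfies $X_u=D_u$ and
$$X_{v+1}(g)=X_v(A_vg)+S_v(g)/\mu+\bar{\mathcal E}_v(A_vg-g).$$
The last term has norm at most $2\eta/\mu$. The operators $A_v$ do not increase $\|\cdot\|_k$, by the closure properties of $\mathcal T_k$.

Up to a weight in $[0,1]$, a product of $m$ operators $A_v$ averages $g$ over a composition of random maps. A given position escapes being overwritten with probability $(1-\frac1{2\mu})^m\le\mu^{-2}$. If all positions are overwritten, the composed function is constant, and $D_u$ vanishes on it. So $D_u$ contributes at most $n\mu^{-2}\le\eta$ if $u=t-m$. If $u=0$, it contributes at most $\eta$ as well. With (7) we get
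$$\|D_t\|_k\le2\eta+5L\max_{u\le v\le t}\big(2\Gamma(p_v)+2\eta+6\varepsilon\|D_v\|_{k+1}\big).$$
For large $n$ we have $30\varepsilon L\le1/e$. Apply this inequality $\lceil L\rceil$ times, and then use the trivial bound $\|D_v\|_k\le1$. This gives
$$\|D_t\|_1=O\big(L(\Gamma_t^*+\eta)\big).$$

*Frequencies.* We have $p_{t+1}-p_t=(y_i-z_i)/\mu$ and $\mathrm E\,y_i=p_t+(1-2p_t)/n$. By (5),
$$\pi_t(rx_i)=p_t+D_t(r^\circ-1)-(1+o(1))sp_t(1-p_t).$$
Finally, $|D_t(r^\circ-1)|\le3\varepsilon\|D_t\|_1=o(\Gamma^*_t+\eta)$. Summing over the iterations proves the lemma. ∎

Let $p^*$ be the unique zero of $F$ in $(1/2,1)$, and put
$$\Delta^*=n(1-p^*)=\frac{2p^*-1}{sp^*}.$$
If $sn>3$, then $p^*>3/4$. Otherwise $p^*<4/5$. Hence $\Delta^*=\Theta(\min\{n,1/s\})$. If $\sigma=o(n\sqrt{\log n})$, then $p^*\to1$ and $\Delta^*=(1+o(1))\sigma/\sqrt{2\ln\mu}$.

**Theorem 9.** *Assume (4). W.h.p., the following holds during the first $T$ iterations of the $(\mu+1)$ GA.*

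*(a) Every search point has at least $(1-o(1))\Delta^*$ zeros.*

*(b) After $O(\min\{\sigma\sqrt{\log n},\,n\log n\})$ generations, and from then on, every individual has $(1+o(1))\Delta^*$ zeros, and the bitwise majority of the population is $1^n$.*

*Proof.* Work on the events of Lemmas 7 and 8, and fix a position. Put $\kappa=s+1/n$ and
$$w=\frac{2p^*-1}{n\kappa}=\frac{sp^*(1-p^*)}\kappa\le\min\{2p^*-1,\,1-p^*\}.$$
The two cases for $sn$ above show that $\kappa w=\Omega(1/(n+\sigma))$. So (4) gives $\eta=o(\kappa w)$ and $\kappa L^2=o(1)$. With $V_t=w+|p_t-p^*|$, we have $|F(p_t)|\le\Gamma(p_t)\le2\kappa V_t$.

We first show that $V_u\le2V_v$ whenever $|u-v|\le J$. Suppose this holds for all $u,v<t$. Then $\Gamma_v^*\le8\kappa V_{t-1}$ for $t-J\le v<t$. By Lemma 8, the frequency varies by $O(L^2\kappa V_{t-1})=o(V_{t-1})$ between times $\max\{0,t-J\}$ and $t$. So the statement extends to $t$.

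Consequently, the frequency varies by $O(\kappa V_t)$ during the generation starting at $t$. Since $F$ is $2\kappa$-Lipschitz, Lemma 8 gives
$$p_{t+\mu}-p_t=F(p_t)+o(\kappa V_t).$$
We can write $F(p)=-\gamma(p)(p-p^*)$, where $\gamma(p)=s(p+p^*-1)+2/n\le2\kappa$. For $p\ge0.4$ we have $\gamma(p)\ge\kappa/8$. Indeed, $\gamma(p)\ge0.15s+2/n$ if $sn>3$, and $\gamma(p)\ge1.7/n$ otherwise.

Let $e_j=p_{j\mu}-p^*$. As long as the frequency is at least $0.4$,
$$e_{j+1}=(1-\gamma_j)e_j+o(\kappa w)\qquad\text{for some }\gamma_j\in[\kappa/9,\,3\kappa].$$
By induction, $e_j=\theta_je_0+o(w)$ with $0\le\theta_j\le(1-\kappa/9)^j$. Since $e_0=1/2-p^*+O(\eta)$, the frequency indeed stays above $1/2-o(1)$. Within generation $j$, we have $p_t-p^*=(1+O(\kappa))e_j+o(w)$.

Thus $p_t\le p^*+o(w)$ at all times. Since $|e_0|=O(nw)$, we also have $|p_t-p^*|=o(w)$ after $\lceil18\kappa^{-1}\ln n\rceil$ generations. This number is $O(\min\{\sigma\sqrt{\log n},n\log n\})$.

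These bounds hold uniformly over the positions. As $w\le2p^*-1$, all frequencies then exceed $1/2$. As $w\le1-p^*$, summing over the positions gives (a) and (b) for the mean number of zeros. By Lemma 7, every pool member is within $R=o(\Delta^*)$ of this mean. ∎

**Corollary 10.** *Let $\sigma^2=\omega(\log^3n)$ and $\sigma^2=o(n^2\log n)$.*

*(a) For every $\mu$ and every anonymous rule, w.h.p. the $(\mu+1)$ EA sees no fitness above $(1/2+o(1))n$ within any polynomial number of evaluations.*

*(b) For $\mu=n^5$ and a suitable anonymous rule, w.h.p. the $(\mu+1)$ GA reaches fitness $(1-o(1))n$ within polynomially many evaluations, and the majority of its population is then the optimum. If $\sigma^2\ge n\ln^6n$, the standard rule suffices.*

*Proof.* Part (a) is Theorem 4 with $\Lambda=O(\log n)$. For $\sigma^2\ge n\ln^6n$, part (b) is Theorem 9. For smaller $\sigma$, add an independent $\mathcal N(0,n\ln^6n)$ variable to each evaluation before deleting the worst individual. This rule is anonymous, and Theorem 9 applies with variance $\sigma^2+n\ln^6n$. ∎

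## 4 Conclusions

Adding uniform crossover, and changing nothing else, turns an algorithm that stays at fitness $(1/2+o(1))n$ into one that reaches $(1-o(1))n$. We also located the noise level at which the mutation-only algorithm breaks down, at $\sigma^2=\Theta(\log^3n)$.

The results separate two effects that the comparison with the cGA in [1] combines. Crossover prevents the collapse of the population. It does not remove the errors that mutation keeps introducing: by Theorem 9(a), the GA itself does not sample the optimum under (4), and a final majority vote is needed to recover it.

Our separation concerns the standard mutation rate and selection based on single fresh evaluations. Some such restriction is necessary, since resampling or a lower mutation rate [8] lets mutation-only algorithms succeed in polynomial time. We have not optimized the population size in (4). We also leave open whether the GA with the standard rule succeeds for $\sigma^2<n\ln^6n$ without added noise.
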